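# Difference-in-Differences with Unlinked Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Many repeated cross-sections interview some units twice but do not say which records belong together. This article determines how much of the value of panel data survives in that case. Suppose that sampling is Poisson and that the probability that a record has a partner is at most $\bar\omega<1$. Then the Fisher information about any parameter is the information in sums over single records, plus the remaining information of the re-interviewed units discounted by their link probabilities. The second term is correct up to a factor between $(1+\bar\omega^2)^{-1}$ and $(1-\bar\omega)^{-2}$, in finite samples and for records of any type. We find its exact asymptotic form when all link probabilities are small.

We apply this result to two-period difference-in-differences with discrete covariates and bounded outcomes. For a fixed stationary distribution whose serial copula density is bounded below, and with little identifying information, the efficiency bound is a weighted arithmetic mean of the panel and cross-section bounds of Sant'Anna and Zhao (2020). When outcome changes have a known bound, outcome densities are bounded, and overlap is partial, we derive minimax rates under either a random coarse identifier or exchangeable errors. Estimators that sum over pairs of records can then beat the cross-section rate by an unbounded factor, even though only a vanishing share of the units can be re-identified.

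## 1 Introduction

Difference-in-differences (DID) studies usually describe their data in one of two ways. Either the same units are followed over time, or a fresh sample is drawn in each period. Sant'Anna and Zhao (2020), henceforth SZ, derived the semiparametric efficiency bound for the average treatment effect on the treated (ATT) under each description, and showed that the panel bound is the smaller one. Panels also protect against changes in the composition of the sample.

A panel, however, has two distinct features: units are interviewed again, and their records are linked. Anonymized rotating surveys, successive censuses and anonymous before-and-after questionnaires have the first feature without the second. We call such data an *unlinked panel*. Its likelihood is a sum over all partial matchings of the two files, so efficiency calculations for independent observations do not apply. We ask what such data are worth, and make three contributions. All assume Poisson sample sizes.

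First, we characterize the Fisher information of an unlinked panel in any smooth model, provided that the probability that a record has a partner is bounded away from one. Sums over single records carry one part of the information, which we compute exactly. Up to explicit constants, each re-interviewed unit adds its remaining panel information multiplied by its *link probability*. This is the probability that two records with its values belong to the same unit. When all link probabilities are small, we obtain the exact constant. A version for more than two periods is in Appendix B.

Second, we derive the efficiency bound for the ATT with discrete covariates and bounded outcomes. Consider a fixed stationary distribution whose serial copula density is bounded below, and records that carry at most a coarse random identifier. If a fraction $\omega$ of each file is re-interviewed, the bound is $\omega V^{p}+(1-\omega)V^{rc}$, where $V^p$ and $V^{rc}$ are the bounds of SZ. Their cross-section estimator attains it. Under partial overlap, its variance can be consistently estimated when the number of identifier values diverges, and cannot be when that number stays bounded.

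Third, we show how to do better when outcomes are persistent. Suppose that outcome levels lie in $[0,1]$ with bounded densities, that individual changes are at most a known $\sigma$, and that $\omega$ is bounded away from one. Let each file have about $n$ records, with an identifier that takes $J$ values. If the identifier is random or the errors are exchangeable over time, then in terms of minimax rates the overlap is worth a linked panel of
$$N=\min\{\omega n,\ \omega^2J/\sigma\}$$
units. Under stationarity the minimax mean squared error is of order $\min\{1/n,\ \sigma^2/(1+N)\}$. With a random identifier, the rate $\sigma^2/(1+N)$ remains attainable under compositional changes, and is then optimal.

**Related literature:** Our DID framework follows Abadie (2005) and SZ. Sant'Anna and Xu (2023) give an efficiency bound for overlapping cross-sections, Bellégo, Benatia and Dortet-Bernadet (2023) study rotating panels, and Chen, Sant'Anna and Xie (2025) study efficiency with many periods. These papers observe the links, as does the classical theory of rotation sampling (Patterson, 1950).

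The closest results concern *broken samples*. DeGroot and Goel (1980) asked how informative a bivariate normal sample is once its pairing is lost. Bai and Hsing (2005) gave conditions under which the dependence cannot be consistently estimated. Jiao, Wu and Xu (2025) found sharp conditions for testing against independence. The view of a broken sample as a pair of correlated, nearly Gaussian empirical processes comes from this literature. To our knowledge, it contains no characterization of the information at a general dependent distribution. Ours covers the whole range from anonymous to perfectly linkable records, but it requires partial overlap.

Link probabilities go back to Fellegi and Sunter (1969). Lahiri and Larsen (2005) use linkage probabilities to correct regressions, and Komarova, Nekipelov and Yakovlev (2018) study the conflict between identification from combined data and disclosure risk. Our main tool is the covariance identity of Last and Penrose (2011). Our two pairwise estimators adapt known devices. One uses the hashing weights of join-size estimation (Alon, Gibbons, Matias and Szegedy, 2002). The other uses cross-correlation, as in the analysis of unmatched arrivals and departures (Brillinger, 1974) and of time delays (Knapp and Carter, 1976), where information also grows with the cube of the bandwidth.

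**Organization of the paper:** Section 2 sets up the problem and derives the information and efficiency bounds. Section 3 treats standard errors, the pairwise estimators and their optimality. Section 4 concludes. Proofs are in Appendix A.

## 2 Difference-in-differences

### 2.1 Background

There are two periods, $t=0,1$, and $D$ indicates treatment between them. In potential outcome notation, $Y_0=Y_0(0)$ and $Y_1=Y_1(D)$. Each unit has time-invariant covariates $X$ and a time-invariant *key* $Z\in\{1,\dots,J\}$, such as a day of birth or a few digits of an identification number. The case $J=1$ means that there is no key. The unit's *record* in period $t$ is $R_t=(Y_t,D,X,Z)$.

*Stayers* appear in both periods, *leavers* only in period 0, and *entrants* only in period 1.

**Assumption 1.** The numbers of stayers, leavers and entrants are independent Poisson variables with means $\omega n$, $(1-\omega)n$ and $(1-\omega)n$. Their data are independent draws from distributions $P$, $Q_0$ and $Q_1$, respectively. The researcher observes only the unordered file of records from each period.

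Let $P_t$ be the distribution of $R_t$ under $P$. The design is *stationary* if $Q_t=P_t$ for both $t$. The key is *ignorable* if it is uniform and independent of all other variables under $P$, $Q_0$ and $Q_1$.

**Assumption 2.** Outcomes lie in $[0,1]$, $X$ takes $K$ values, and $P(D=d,X=x)\ge\kappa>0$ for all $(d,x)$. Under $P$, the conditional mean $\mathbb E[Y_1(0)-Y_0(0)\mid D,X]$ does not depend on $D$.

We take $X$ discrete because an exactly recorded continuous covariate would reveal the links. Under $P$, define
$$m_{d,t}(x)=\mathbb E[Y_t\mid D=d,X=x],\qquad m_{d,\Delta}=m_{d,1}-m_{d,0},\qquad \gamma_x=P(X=x\mid D=1).$$
The ATT of the stayers is
$$\tau=\sum_x\gamma_x\,\tau(x),\qquad \tau(x)=m_{1,\Delta}(x)-m_{0,\Delta}(x).\tag{2.1}$$
Under stationarity this is also the repeated cross-section estimand of SZ. Without stationarity, the distributions of the two files do not determine it.

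### 2.2 The information in an unlinked panel

This subsection is not specific to DID. Records in period $t$ may take values in any standard Borel space $\mathcal R_t$, so they may include noisy names or time-varying covariates. We treat $\mathcal R_0$ and $\mathcal R_1$ as disjoint. A unit $w$ is either one record or a pair $(u,v)\in\mathcal R_0\times\mathcal R_1$.

Leavers, entrants and stayers form independent Poisson processes with finite mean measures $\nu_0$, $\nu_1$ and $\nu_{01}$. The two files are point processes $\xi_0,\xi_1$ with mean measures $\mu_0,\mu_1$. Write $\nu=\nu_0+\nu_1+\nu_{01}$, $\xi=\xi_0+\xi_1$ and $\mu=\mu_0+\mu_1$.

**Assumption 3.** For some $\bar\omega<1$, we have $\nu_t\ge(1-\bar\omega)\mu_t$ for $t=0,1$.

Thus a record has a partner with probability at most $\bar\omega$, whatever its value. In a stationary DID design with $\omega<1$, one can take $\bar\omega=\omega$.

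The pairs formed by taking one record from each file have mean measure $M=\nu_{01}+\mu_0\otimes\mu_1$. The first term counts true links and the second counts false ones. The *link probability* is
$$q(u,v)=\frac{d\nu_{01}}{dM}(u,v).$$

Consider a one-parameter family of measures $\nu$ that is differentiable in quadratic mean with score $s\in L^2(\nu)$. If the links were observed, the score of the sample would be $S_s=\sum_w s(w)-\int s\,d\nu$, where the sum runs over sampled units. The information would be $\|s\|_\nu^2$. The law of any statistic is again differentiable in quadratic mean, with score equal to the conditional expectation of $S_s$ (Le Cam and Yang, 1988). The information in the unlinked panel is therefore
$$I(s)=\operatorname{Var}\big(\mathbb E[S_s\mid\xi]\big).$$

For a function $f$ of one record, let $Bf(w)$ be the sum of $f$ over the records of unit $w$. This defines an operator $B:L^2(\mu)\to L^2(\nu)$. Since
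$$\|Bf\|_\nu^2=\|f\|_\mu^2+2\int f(u)f(v)\,d\nu_{01},$$
the operator $\Sigma=B^*B$ has its spectrum in $[1-\bar\omega,1+\bar\omega]$. It is the covariance operator of sums over records. The function $h=B^*s$ is the score of $\mu$. Define
$$I_1(s)=\langle h,\Sigma^{-1}h\rangle_\mu,\qquad e=s-B\Sigma^{-1}h.$$
Here $e$ is the residual from projecting $s$ on the additive functions $Bf$. The linked information equals $I_1(s)+\|e\|_\nu^2$.

**Theorem 1.** *Under Assumption 3, for every $s\in L^2(\nu)$,*
$$\frac{1}{1+\bar\omega^2}\int q\,e^2\,d\nu_{01}\ \le\ I(s)-I_1(s)\ \le\ \frac{1}{(1-\bar\omega)^2}\int q\,e^2\,d\nu_{01}.$$

The additive part of the score is retained in full. The rest is retained in proportion to the link probability. The constants do not depend on the sample size, the record space or the model, and both tend to one as $\bar\omega\to0$.

The proof of the lower bound uses only sums over single records and over pairs of records. Hence the likelihood, which involves all matchings, improves on such sums by at most a constant factor. Because the theorem holds for every score, it also determines every semiparametric information bound up to the same factor.

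The constants can be removed when no record is easy to link. Let $G$ be the symmetric kernel that equals $qe/(1-q)$ on pairs of records from different periods and zero on pairs from the same period. Regard it as an integral operator on $L^2(\mu)$, and define, using the Hilbert–Schmidt norm,
$$I_2(s)=\tfrac12\big\|\Sigma^{-1/2}G\,\Sigma^{-1/2}\big\|_{HS}^2 .$$

**Theorem 2.** *Let Assumption 3 hold and suppose that $q\le\bar q\le1/2$. There is a constant $C$, depending only on $\bar\omega$, such that for every $s\in L^2(\nu)$,*
$$|I(s)-I_1(s)-I_2(s)|\le C\sqrt{\bar q}\;I_2(s).$$

The sum $I_1+I_2$ has the form of the information in a Gaussian observation whose mean and covariance both vary. The error in Theorem 2 is relative, so the result also applies when $I_2$ diverges.

The same link probabilities limit re-identification. A *linking rule* declares a pair of records with values $(u,v)$ to be a link with some probability $\phi(u,v,\xi)$. Let $N^*=\int q\,d\nu_{01}$.

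**Proposition 1.** *Let Assumption 3 hold. If a linking rule declares $n_{\rm dec}$ links in expectation, of which $n_{\rm cor}$ are correct in expectation, then*
$$n_{\rm cor}^2\le(1-\bar\omega)^{-2}N^*\,n_{\rm dec}.$$
*The rule $\phi=q$ has $n_{\rm cor}=N^*$, and its $n_{\rm dec}$ is the expected number of stayers.*

Thus $N^*$ is the expected number of links that one gets right by guessing according to $q$. It can diverge while $N^*/n\to0$. In that range, Theorem 1 allows the information about individual change to diverge, although a rule that declares $O(n)$ links gets only $o(n)$ of them right.

### 2.3 Semiparametric efficiency bound

We return to DID. With $p(X)=P(D=1\mid X)$, define
$$\eta_t(R_t)=\frac{D\{\tau(X)-\tau\}}{2\,\mathbb E[D]}+(2t-1)\,\frac{D-p(X)}{\{1-p(X)\}\,\mathbb E[D]}\,\{Y_t-m_{D,t}(X)\}.$$
By Proposition 1 of SZ, $\eta_0+\eta_1$ is the efficient influence function with panel data. With equal sample sizes in the two periods, and normalizing by the size of one period, their two bounds are
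$$V^p=\mathbb E[(\eta_0+\eta_1)^2],\qquad V^{rc}=\mathbb E[\eta_0^2]+\mathbb E[\eta_1^2].$$

Let $\widehat\tau^{rc}$ be the sample analogue of (2.1). It uses the mean outcome in each period and stratum $(d,x)$, and the covariate shares $\widehat\gamma_x$ among all treated records. This is SZ's locally efficient cross-section estimator with saturated working models. Throughout, a ratio with a zero denominator is set to zero.

Let $\mathcal B_n(c)$ contain the distributions $(1+g)P$ for which $g$ does not depend on the key and $\|g\|_\infty\le c/\sqrt n$.

**Theorem 3.** *Let Assumptions 1–2 hold in a stationary design with an ignorable key and $J=o(n)$. Fix $\omega\in[0,1]$ and the distribution of $(Y_0,Y_1,D,X)$. Suppose that, given $(D,X)$, the law of $(Y_0,Y_1)$ has a density $\rho$ with respect to the product of its marginals, and that $\rho$ is bounded away from zero. Then*
$$\lim_{c\to\infty}\ \liminf_{n\to\infty}\ \inf_{\widehat\tau}\ \sup_{P'\in\mathcal B_n(c)}n\,\mathbb E_{P'}\big[\{\widehat\tau-\tau(P')\}^2\big]\ \ge\ V_\omega\equiv\omega V^p+(1-\omega)V^{rc}.$$
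*The normalized maximal risk of $\widehat\tau^{rc}$ converges to $V_\omega$ for each $c$, and $\sqrt n(\widehat\tau^{rc}-\tau)\to_d N(0,V_\omega)$.*

At $\omega=1$ the panel bound is attained without any links. In this setting, the gain from panel data found by SZ comes entirely from interviewing the same units again.

Links matter under partial overlap. With links, one can combine the panel estimator on the stayers and the cross-section estimator on the other units by inverse variance weighting. This gives the harmonic mean $\{\omega/V^p+(1-\omega)/V^{rc}\}^{-1}$. Theorem 3 shows that without links one cannot improve on the arithmetic mean. For example, if $V^p=0.1V^{rc}$ and $\omega=3/4$, the two variances are $0.129V^{rc}$ and $0.325V^{rc}$.

## 3 Estimation and inference

### 3.1 Standard errors

The variance $V_\omega$ depends on the serial covariance of the outcomes. Let $\widehat T_z$ be the sum of the estimated $\eta_t$ over all records with key $z$ in both files, and let $\widehat V=n^{-1}\sum_z\widehat T_z^2$.

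**Corollary 1.** *Consider the setting of Theorem 3.*

*(a) If $J\to\infty$, then $\widehat V\to_pV_\omega$.*

*(b) If $J$ is bounded and $0<\omega<1$, no estimator of $V_\omega$ is consistent at every distribution allowed by Theorem 3.*

A key with slowly growing $J$ thus leaves the efficiency bound unchanged, but makes consistent standard errors available.

### 3.2 Pairwise DID estimators when the key is ignorable

The gap between the harmonic and arithmetic means is largest when outcomes are persistent. We now let the degree of persistence vary with $n$, which Theorem 3 does not allow.

**Assumption 4.** For a known $\sigma\in(0,1]$, $|Y_1-Y_0|\le\sigma$ under $P$. Under each of $P_0,P_1,Q_0,Q_1$, the outcome has a density bounded by $1/\kappa$ given $(D,X,Z)$.

Suppose that $J\ge2$. For a period-0 record $i$ and a period-1 record $l$, let
$$c_{il}=\frac{J\,1\{Z_i=Z_l\}-1}{J-1}\;1\{|Y_l-Y_i|\le\sigma\}.$$
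A true link has weight one. If the key is ignorable, the weight of a false link has mean zero. Summing over all such pairs within stratum $(d,x)$, put
$$\widehat a_{dx}=\sum c_{il}(Y_l-Y_i),\qquad \widehat b_{dx}=\sum c_{il}.$$
Estimate $m_{d,\Delta}(x)$ by $\widehat a_{dx}/\widehat b_{dx}$, clipped to $[-\sigma,\sigma]$. Estimate $\gamma_x$ by $\widehat b_{1x}/\sum_{x'}\widehat b_{1x'}$, clipped to $[0,1]$. Substituting in (2.1) gives $\widehat\tau^{key}$. This estimator does not use stationarity.

### 3.3 Pairwise DID estimators when errors are exchangeable

A natural key, such as place of birth, may be strongly related to the level of the outcome. Under a symmetry condition this is harmless, and a key is not even required.

**Assumption 5.** The design is stationary and $P(Z=z)\le1/(\kappa J)$ for all $z$. Given $(D,X,Z)$, the pair $(Y_0,\ Y_1-m_{D,\Delta}(X))$ is exchangeable.

Exchangeability holds if $Y_t=\alpha+t\,m_{D,\Delta}(X)+\epsilon_t$ and $(\epsilon_0,\epsilon_1)$ is exchangeable given $(\alpha,D,X,Z)$. The distribution of the fixed effect $\alpha$ may vary with the key and need not be smooth.

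Let $\beta=1/(2\sigma)$ and $k(y)=\int_0^\beta\lambda\sin(\lambda y)\,d\lambda$. In stratum $(d,x)$, define
$$\Psi(b)=\sum 1\{Z_i=Z_l\}\,k(Y_l-Y_i-b),$$
again summing over period-0 records $i$ and period-1 records $l$. Estimate $m_{d,\Delta}(x)$ by the smallest minimizer of $|\Psi(b)|$ over $|b|\le\sigma$. Substituting these estimates and the shares $\widehat\gamma_x$ in (2.1) gives $\widehat\tau^{ex}$.

### 3.4 Minimax rates

Recall that $N=\min\{\omega n,\ \omega^2J/\sigma\}$. Below, $\asymp$ denotes equality up to constants that depend only on $(K,\kappa,\omega_0)$.

**Theorem 4.** *Fix $K$, $\kappa\le\min\{1/(2K),1/4\}$ and $\omega_0<1$. Let $n\ge1$, $\omega\le\omega_0$ and $\sigma\in(0,1]$. Each supremum is over all $(P,Q_0,Q_1)$ that satisfy Assumptions 1, 2 and 4 and the further condition stated.*

*(a) If the key is ignorable and $J\ge2$, with no stationarity imposed, then*
$$\inf_{\widehat\tau}\sup\mathbb E(\widehat\tau-\tau)^2\asymp\frac{\sigma^2}{1+N}.$$
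*The estimator $\widehat\tau^{key}$ attains this rate.*

*(b) If the design is stationary, the key is ignorable and $J\ge2$, then*
$$\inf_{\widehat\tau}\sup\mathbb E(\widehat\tau-\tau)^2\asymp\min\Big\{\frac1n,\ \frac{\sigma^2}{1+N}\Big\}.$$
*The estimator $\widehat\tau^{rc}$ attains the first term and $\widehat\tau^{key}$ the second.*

*(c) Under Assumption 5, the rate in (b) holds for every $J\ge1$, with $\widehat\tau^{ex}$ in place of $\widehat\tau^{key}$.*

For fixed $\omega\in(0,1)$, parts (b) and (c) give three regimes.

| Records per key value | Minimax mean squared error | Comparison |
|---|---|---|
| $n/J\lesssim\sigma^{-1}$ | $\sigma^2/n$ | the panel rate |
| $\sigma^{-1}\ll n/J\ll\sigma^{-3}$ | $\sigma^3/J$ | strictly between the two |
| $n/J\gtrsim\sigma^{-3}$ | $1/n$ | the cross-section rate |

Under Assumption 5, the middle regime occurs even without a key, when $n^{-1}\ll\sigma\ll n^{-1/3}$.

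Part (a) is informative without any persistence. For $\sigma=1$ and fixed $\omega\in(0,1)$, uniformly consistent estimation under compositional changes is possible as $n\to\infty$ exactly when $J\to\infty$.

**Remark 1.** These gains do not require recovering the panel. Fix $\omega>0$, let Assumption 3 hold, and suppose that the density of $Y_1$ given $R_0$ is at most $C/\sigma$. In a cell $(d,x,z)$, let $p_{01}$, $p_0$ and $p_1$ be the stayers' joint and marginal outcome densities. Since $\mu_t\ge\omega nP_t$, the cell contributes at most $\iint p_{01}^2/(p_0p_1)\le C/\sigma$ to $N^*$. Hence $N^*=O(J/\sigma)$. In the middle regime $N^*=o(n)$, so by Proposition 1 a rule that declares $O(n)$ links gets only $o(n)$ of them right.

## 4 Concluding remarks

We characterized the information in partially overlapping, unlinked Poisson samples. Beyond what sums over records provide, a re-interviewed unit counts in proportion to its link probability. For DID with discrete covariates, and under the conditions of Theorems 3 and 4, this gives an exact efficiency bound that joins the two bounds of SZ. It also gives minimax rates that show when the precision of panel data, and their robustness to compositional changes, survive the loss of the links.

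Several questions remain. Theorem 4 gives rates rather than sharp constants, and it treats $\sigma$ as known. The upper bound in Theorem 1 deteriorates as the overlap approaches one, so our minimax rates do not cover nearly complete overlap. We have not examined the finite-sample performance of the pairwise estimators by simulation.

## Appendix A: Proofs

### A.1 Preliminaries

Call a statistic $F=F(\xi)$ *tame* if $|F|$ is bounded by a polynomial in the number of records. For a record $r$, let $\nabla_rF=F(\xi+\delta_r)-F(\xi)$, and put
$$F_j(r_1,\dots,r_j)=\mathbb E[\nabla_{r_1}\cdots\nabla_{r_j}F].$$
For a unit $w$, let $\nabla_w$ be the change caused by adding that unit to the sample. On functions of $\xi$, a stayer acts as
$$\nabla_{(u,v)}=\nabla_u+\nabla_v+\nabla_u\nabla_v.\tag{A.1}$$

Theorem 1.1 of Last and Penrose (2011) states that square-integrable functions $F,H$ of a Poisson process with mean measure $\nu$ satisfy
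$$\operatorname{Cov}(F,H)=\sum_{j\ge1}\frac1{j!}\int\mathbb E[\nabla_{w_1}\cdots\nabla_{w_j}F]\;\mathbb E[\nabla_{w_1}\cdots\nabla_{w_j}H]\,d\nu^{\otimes j}.\tag{A.2}$$
We apply it to the process of units. Since $\nabla_wS_s=s(w)$, (A.1) gives
$$\operatorname{Cov}(F,S_s)=\langle F_1,B^*s\rangle_\mu+\int F_2\,s\,d\nu_{01}.\tag{A.3}$$
Tame statistics are dense among square-integrable functions of $\xi$, so
$$I(s)=\sup_{F\text{ tame}}\operatorname{Cov}(F,S_s)^2/\operatorname{Var}F.\tag{A.4}$$
In particular, $\sqrt{I(\cdot)}$ is a seminorm bounded by $\|\cdot\|_\nu$.

**Lemma A.1.** *Under Assumption 3, every tame $F$ satisfies*
$$\int F_j^2\,d\mu^{\otimes j}\le\frac{j!\operatorname{Var}F}{(1-\bar\omega)^{j}},\qquad\int F_2^2\,dM\le\frac{\operatorname{Var}F}{(1-\bar\omega)^2}.$$

*Proof.* For the first bound, keep only the $j$th term of (A.2), restrict it to units with one record, and use Assumption 3.

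For the second, keep the first term of (A.2) and the part of the second term that involves one leaver and one entrant. This gives $\operatorname{Var}F\ge x^2+y^2+z^2$, where
$$x^2=\int F_1^2\,d(\nu_0+\nu_1),\qquad y^2=\int\{F_1(u)+F_1(v)+F_2(u,v)\}^2d\nu_{01},\qquad z^2=\int F_2^2\,d\nu_0\,d\nu_1 .$$
The period-$t$ marginal of $\nu_{01}$ is at most $\bar\omega\nu_t/(1-\bar\omega)$. The triangle and Cauchy–Schwarz inequalities then give
$$\int F_2^2\,d\nu_{01}\le\Big(y+x\sqrt{\tfrac{2\bar\omega}{1-\bar\omega}}\Big)^2\le\frac{1+\bar\omega}{1-\bar\omega}(x^2+y^2)\le\frac{x^2+y^2}{(1-\bar\omega)^2}.$$
Also $\int F_2^2\,d\mu_0\,d\mu_1\le z^2/(1-\bar\omega)^2$. Add the last two bounds. ∎

Since $\nu_{01}=qM$, Cauchy–Schwarz gives
$$\Big(\int F_2\,s\,d\nu_{01}\Big)^2\le\int F_2^2\,dM\ \int q\,s^2\,d\nu_{01}.\tag{A.5}$$
Combining (A.3)–(A.5) with Lemma A.1,
$$\sqrt{I(s)}\le\frac{1}{1-\bar\omega}\Big\{\|B^*s\|_\mu+\Big(\int q\,s^2\,d\nu_{01}\Big)^{1/2}\Big\}.\tag{A.6}$$

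**Lemma A.2.** *For bounded $g$, let $U(g)=\iint g\,d(\xi_0-\mu_0)\,d(\xi_1-\mu_1)$. Under Assumption 3,*
$$\operatorname{Cov}(U(g),S_s)=\int g\,s\,d\nu_{01},\qquad\operatorname{Var}U(g)\le(1+\bar\omega^2)\int g^2\,dM .$$
*Without Assumption 3, the same holds with $\bar\omega=1$.*

*Proof.* For $F=U(g)$ we have $F_1=0$, and $F_j=0$ for $j\ge3$. The coefficient $F_2$ equals $g$ on cross-period pairs and zero otherwise. The covariance follows from (A.3). By (A.1)–(A.2),
$$\operatorname{Var}U(g)=\int g^2d\nu_{01}+\iint g^2d\mu_0\,d\mu_1+\iint g(u,v')g(u',v)\,d\nu_{01}(u,v)\,d\nu_{01}(u',v').$$
The marginals of $\nu_{01}$ are at most $\bar\omega\mu_t$. By Cauchy–Schwarz, the last term is therefore at most $\bar\omega^2\iint g^2d\mu_0\,d\mu_1$. ∎

We also use a standard fact. Suppose that a family is differentiable in quadratic mean on $[0,\theta]$, with information at most $\bar I$. The mean value inequality for square-root densities shows that the total variation distance between its endpoints satisfies
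$$\mathrm{TV}\le\theta\sqrt{\bar I}/2.\tag{A.7}$$

### A.2 Proofs for Section 2.2

**Proof of Theorem 1.** Put $f=\Sigma^{-1}h$. Then $S_s=S_{Bf}+S_e$ and $B^*e=0$. The variable $S_{Bf}=\int f\,d(\xi-\mu)$ is observed, has variance $I_1(s)$, and is uncorrelated with $S_e$. It is therefore uncorrelated with $\mathbb E[S_e\mid\xi]$, so
$$I(s)=I_1(s)+I(e).$$
The upper bound is (A.6) applied to $e$.

For the lower bound, take $g=q\,e\,1\{|e|\le c\}$. Both $\int g\,e\,d\nu_{01}$ and $\int g^2dM$ equal $\int qe^21\{|e|\le c\}\,d\nu_{01}$. Apply Lemma A.2 and (A.4), and let $c\to\infty$. ∎

**Proof of Theorem 2.** We must compare $I(e)$ with $I_2=I_2(s)$. The density of $\nu_{01}$ with respect to $\mu_0\otimes\mu_1$ is $q/(1-q)\le2\bar q$. Hence $G$ is square integrable, and (A.3) reads
$$\operatorname{Cov}(F,S_e)=\tfrac12\langle F_2,G\rangle_{\mu\otimes\mu}.$$
For a symmetric kernel $g$, define
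$$|\!|\!|g|\!|\!|^2=\tfrac12\|(B\otimes B)g\|^2_{\nu\otimes\nu}=\tfrac12\|\Sigma^{1/2}g\,\Sigma^{1/2}\|_{HS}^2.$$
By Cauchy–Schwarz, $(\tfrac12\langle g,G\rangle)^2\le I_2\,|\!|\!|g|\!|\!|^2$, with equality at $g=\Sigma^{-1}G\Sigma^{-1}$.

For the upper bound, (A.1) shows that $\mathbb E[\nabla_w\nabla_{w'}F]-(B\otimes B)F_2(w,w')$ is the sum of three terms:

- $\sum_{r\in w'}F_3(u,v,r)$, present when $w=(u,v)$ is a stayer;
- the same term with $w$ and $w'$ interchanged;
- $F_4(u,v,u',v')$, present when both units are stayers.

The squared $L^2(\nu\otimes\nu)$ norm of each of the first two is at most $4\bar q\int F_3^2\,d\mu^{\otimes3}$. That of the third is at most $4\bar q^2\int F_4^2\,d\mu^{\otimes4}$. Lemma A.1 and the second term of (A.2) now give
$$|\!|\!|F_2|\!|\!|\le(1+C\sqrt{\bar q})\sqrt{\operatorname{Var}F}.$$
Thus $I(e)\le(1+C\sqrt{\bar q})^2I_2$.

For the lower bound, let $g$ be bounded and symmetric. Take
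$$F=\tfrac12\sum_{i\ne l}g(r_i,r_l)-\sum_i\int g(r_i,\cdot)\,d\mu,$$
where the sums run over the records of both files. Then $F_1=0$, $F_2=g$, and the higher coefficients vanish. By (A.2),
$$\operatorname{Var}F=\int g^2d\nu_{01}+|\!|\!|g|\!|\!|^2\le\{1+2\bar q(1-\bar\omega)^{-2}\}\,|\!|\!|g|\!|\!|^2 .$$
Letting $g\to\Sigma^{-1}G\Sigma^{-1}$ in $L^2(\mu\otimes\mu)$ gives $I(e)\ge I_2/(1+C\bar q)$. ∎

**Proof of Proposition 1.** Let $\bar\phi(u,v)=\mathbb E\,\phi(u,v,\xi+\delta_u+\delta_v)$. The Mecke formula expresses the expected sum over tuples of distinct Poisson points as an integral against the mean measure, with those points added to the process. It gives $n_{\rm cor}=\int\bar\phi\,d\nu_{01}$. Counting only true links and leaver–entrant pairs, it also gives
$$n_{\rm dec}\ge\int\bar\phi\,d(\nu_{01}+\nu_0\otimes\nu_1)\ge(1-\bar\omega)^2\int\bar\phi^2\,dM.$$
Now $n_{\rm cor}^2=(\int\bar\phi\,q\,dM)^2\le N^*\int\bar\phi^2dM$. For $\phi=q$, we have $n_{\rm cor}=N^*$ and $n_{\rm dec}=\int q\,dM$, the total mass of $\nu_{01}$. ∎

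### A.3 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Let $\eta$ equal $\eta_t$ on period-$t$ records. Then $\|B\eta\|_\nu^2=nV_\omega$.

*Attainment.* The estimator $\widehat\tau^{rc}$ is a bounded function of finitely many counts and outcome totals, each divided by $n$. The function is smooth near their means, and their central fourth moments are $O(n^{-2})$. A Taylor expansion therefore shows that $\widehat\tau^{rc}-\tau$ equals $n^{-1}\int\eta\,d\xi$ plus a remainder with second moment $O(n^{-2})$. This holds uniformly over $\mathcal B_n(c)$, with $\eta$ evaluated at the true distribution. The risk statement follows. Asymptotic normality follows from the central limit theorem for Poisson sums.

*Lower bound.* Suppose first that $\omega<1$. Put
$$h_t=\eta_t+\omega\,\mathbb E[\eta_{1-t}\mid R_t],$$
so that $h=\Sigma\eta$. The functions $h_0$ and $h_1$ have the same conditional mean $\bar h$ given $(D,X)$, and $\mathbb E\bar h=0$. Define, on stayers,
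$$s=\bar h+(h_0+h_1-2\bar h)/\rho .$$
This function is bounded and satisfies $\mathbb E[s\mid R_t]=h_t$. Set $s=h_t$ on units observed only in period $t$.

The stationary design generated by $P_\theta=(1+\theta s)P$ has mean measure $\nu_\theta=(1+\theta s)\nu$. Since $B^*s=\Sigma\eta$, the residual score is the bounded function $e=s-B\eta$. Moreover,
$$\frac{d}{d\theta}\tau(P_\theta)\Big|_{\theta=0}=\mathbb E[(\eta_0+\eta_1)s]=\mathbb E[\eta_0h_0+\eta_1h_1]=V_\omega .$$

The score at $\theta$ is $B\eta/(1+\theta s)+e/(1+\theta s)$. Under $\nu_\theta$, its second summand is orthogonal to every additive function. The link probability at $\theta$ is at most $\min\{1,CJ\rho/n\}$, whose mean under $P$ tends to zero by dominated convergence. Apply $\sqrt{I(\cdot)}\le\|\cdot\|_{\nu_\theta}$ to the first summand and (A.6) to the second. This shows that the information at $\theta$ is at most $n\{V_\omega+o(1)\}$, uniformly over $|\theta|\le c/\sqrt n$.

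The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared prior mean of $d\tau/d\theta$, divided by the sum of the mean information and the information of the prior. Take a squared-cosine prior on $|\theta|\le c/\sqrt n$, which has information $Cn/c^2$. The normalized maximal risk is then asymptotically at least $V_\omega^2/(V_\omega+C/c^2)$. This family lies in $\mathcal B_n(c\|s\|_\infty)$. Let $c\to\infty$.

If $\omega=1$, use $s=\eta_0+\eta_1$ and bound the information by the linked information. ∎

**Proof of Corollary 1.** (a) The sums $T_z$ computed with the true $\eta$ are independent, with mean zero and variance $nV_\omega/J$. Their fourth cumulants are $O(n/J)$. Hence $n^{-1}\sum_zT_z^2$ has mean $V_\omega$ and variance $O(1/J+1/n)$. The estimated $\eta$ has uniform error $O_p(n^{-1/2})$. The sum over keys of the squared record counts is $O_p(n^2/J+n)$. Therefore $n^{-1}\sum_z(\widehat T_z-T_z)^2=O_p(1/J+1/n)$.

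(b) Choose $P$ with $\rho=1$ and nondegenerate outcomes in each stratum. Put $\tilde\eta_t=\eta_t-\mathbb E[\eta_t\mid D,X]$ and $P_\theta=(1+\theta\tilde\eta_0\tilde\eta_1)P$. For small $\theta$, these distributions satisfy the conditions of Theorem 3. They have the same one-period marginals, so $h=0$.

Using $q\le d\nu_{01}/d(\mu_0\otimes\mu_1)$ in (A.6), the information is at most
$$\frac{\omega^2J}{(1-\omega)^2}\sum_{d,x}\mathbb E[\tilde\eta_0^2\mid d,x]\;\mathbb E[\tilde\eta_1^2\mid d,x],$$
which is bounded in $n$. By (A.7), for some fixed $\theta>0$ the laws of the files at $0$ and $\theta$ are within total variation $1/2$ for all $n$. Their values of $V_\omega$ differ by $2\omega\theta\,\mathbb E[\tilde\eta_0^2\tilde\eta_1^2]>0$. No estimator can be consistent at both. ∎

### A.4 Proof of Theorem 4

Constants below depend only on $(K,\kappa,\omega_0)$. Both pairwise estimators have error at most $C\sigma$. For them it therefore suffices to prove the bound $C\sigma^2/N$ when $\omega>0$.

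**Step 1: ratios.** Let $\widehat a$ and $\widehat b$ have means $a$ and $b>0$. Clip $\widehat a/\widehat b$ to a subinterval of $[-\ell,\ell]$ that contains $a/b$. Splitting on the event $\widehat b\ge b/2$, and using Chebyshev's inequality on its complement, bounds the mean squared error by
$$C(\operatorname{Var}\widehat a+\ell^2\operatorname{Var}\widehat b)/b^2.\tag{A.8}$$
Under stationarity, stratum counts have means at least $\kappa n$, and counts and totals have variances $O(n)$. Thus $\widehat\gamma_x$ and $\widehat\tau^{rc}$ have mean squared errors at most $C/n$.

**Step 2: the estimator $\widehat\tau^{key}$.** Because the key is ignorable, the kernels of $\widehat a_{dx}$ and $\widehat b_{dx}$ integrate to zero in each argument. These sums therefore have the form $U(g)$, and only true links contribute to their means:
$$\mathbb E\widehat b_{dx}=\omega nP(D=d,X=x),\qquad\mathbb E\widehat a_{dx}=m_{d,\Delta}(x)\,\mathbb E\widehat b_{dx}.$$
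For independent keys, the first factor of $c_{il}$ has second moment $1/(J-1)$. For independent outcomes, the second factor has mean at most $2\sigma/\kappa$. Lemma A.2 gives
$$\operatorname{Var}\widehat a_{dx}+\sigma^2\operatorname{Var}\widehat b_{dx}\le C\sigma^2(\omega n+n^2\sigma/J).$$
By (A.8), the estimated trends have mean squared error at most $C\sigma^2/N$, and the estimated shares at most $C/N$. Since $|\tau(x)|\le2\sigma$, the claim follows.

**Step 3: the estimator $\widehat\tau^{ex}$.** Fix a stratum and write $m=m_{d,\Delta}(x)$. For key $z$, let $L_z=nP(d,x,z)\le Cn/J$. Let $f_z$ be the common conditional density of $Y_0$ and $Y_1-m$, and let $\varphi_z$ be its characteristic function. The variable $Y_1-Y_0-m$ is conditionally symmetric. Adding the contributions of true and false links,
$$\psi(b)\equiv\mathbb E\Psi(b)=\int_0^\beta\lambda\sin\{\lambda(m-b)\}\sum_z\Big[\omega L_z\,\mathbb E\big[\cos\{\lambda(Y_1-Y_0-m)\}\mid d,x,z\big]+L_z^2|\varphi_z(\lambda)|^2\Big]d\lambda .$$
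For $|b|\le\sigma$, the arguments of the sine and the cosine lie in $[-1,1]$. Hence $\psi(m)=0$ and
$$|\psi(b)|\ge c\,|b-m|\,(\omega n\beta^3+\Gamma),\qquad \Gamma=\sum_zL_z^2\int_0^\beta\lambda^2|\varphi_z(\lambda)|^2d\lambda.\tag{A.9}$$

We next bound the variance. Let $g$ be the kernel of $\Psi(b)$. Up to a constant, $\Psi(b)=U(g)+\int\bar g\,d\xi$, where $\bar g$ integrates $g$ over the other record against $\mu$. By Plancherel's theorem,
$$\|k\|_2^2\le C\beta^3,\qquad\|k*f_z\|_2^2\le C\int_0^\beta\lambda^2|\varphi_z|^2d\lambda .$$
Also $\|k\|_\infty\le\beta^2$. Since outcome densities are bounded, Lemma A.2 gives
$$\operatorname{Var}U(g)\le C(\omega n\beta^4+n^2\beta^3/J).$$
On records with key $z$, the function $\bar g$ is $\pm L_z$ times a translate of $k*f_z$. Therefore
$$\operatorname{Var}\int\bar g\,d\xi\le2\|\bar g\|_\mu^2\le C\sum_zL_z^3\|k*f_z\|_2^2\le Cn\Gamma/J.$$
It follows that
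$$\operatorname{Var}\Psi(b)\le Cv,\qquad v=\omega n\beta^4+n^2\beta^3/J+n\Gamma/J.$$
The same calculation with $k'$ in place of $k$ gives $\operatorname{Var}\Psi'(b)\le C\beta^2v$. For $W=\sup_{|b|\le\sigma}|\Psi(b)-\psi(b)|$, we obtain
$$\mathbb EW^2\le2\operatorname{Var}\Psi(0)+2\sigma\int_{-\sigma}^{\sigma}\operatorname{Var}\Psi'(b)\,db\le Cv .$$

The estimate $\widehat m$ satisfies $|\psi(\widehat m)|\le|\Psi(m)|+W\le2W$. By (A.9),
$$\mathbb E(\widehat m-m)^2\le\frac{Cv}{(\omega n\beta^3+\Gamma)^2}\le C\Big(\frac{\sigma^2}{\omega n}+\frac{\sigma^3}{\omega^2J}+\frac{\sigma^3}{\omega J}\Big)\le\frac{C\sigma^2}{N}.$$
The third term uses $\Gamma/(\omega n\beta^3+\Gamma)^2\le1/(\omega n\beta^3)$. Estimating the shares adds at most $C\sigma^2/n\le C\sigma^2/N$.

**Step 4: lower bounds in (b) and (c).** Let $(D,X,Z)$ be uniform, and let
$$Y_t=\alpha+\epsilon_t+\theta Dt,\qquad|\theta|\le\sigma/8,$$
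where $\alpha,\epsilon_0,\epsilon_1$ are independent of each other and of $(D,X,Z)$. Give $\alpha$ and $\epsilon_t$ the respective densities
$$f(a)=4\cos^2\{2\pi(a-\tfrac12)\}\ \text{ on }[\tfrac14,\tfrac34],\qquad g(y)=\tfrac8\sigma\cos^2(4\pi y/\sigma)\ \text{ on }[-\tfrac\sigma8,\tfrac\sigma8].$$
The resulting stationary design belongs to the classes in both (b) and (c), and $\tau=\theta$. The family is differentiable in quadratic mean, because $g$ has finite location information.

The one-period information about $\theta$ is at most the location information of $f$, so $\|h\|_\mu^2\le Cn$. We also have $g'^2\le C\sigma^{-3}g$, and hence $\int g'^2/g\le C\sigma^{-2}$. Using $q\le1$,
$$\int qs^2\,d\nu_{01}\le C\omega n/\sigma^2.$$

For a second bound, consider a treated cell $(1,x,z)$. Its joint outcome density is
$$p_{01}(y_0,y_1)=\int f(a)\,g(y_0-a)\,g(y_1-\theta-a)\,da,$$
with marginals $p_0$ and $p_1$. By Cauchy–Schwarz,
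$$(\partial_\theta p_{01})^2\le p_0(y_0)\int f(a)\,g(y_0-a)\,g'(y_1-\theta-a)^2\,da\le C\sigma^{-3}p_0\,p_{01}.$$
Using $q\le d\nu_{01}/d(\mu_0\otimes\mu_1)$, the cell contributes to $\int qs^2d\nu_{01}$ at most
$$\omega^2\iint\frac{(\partial_\theta p_{01})^2}{p_0\,p_1}\le\frac{C\omega^2}{\sigma^{3}}\iint\frac{p_{01}}{p_1}\le\frac{C\omega^2}{\sigma^3}.$$
There are $KJ$ treated cells. The two bounds together give $\int qs^2d\nu_{01}\le CN/\sigma^2$.

By (A.6), the information is at most $\bar I=C(n+N/\sigma^2)$ at every $\theta$. Take $\theta=\min\{\sigma/8,\bar I^{-1/2}\}$. By (A.7), the laws of the files at $0$ and $\theta$ are within total variation $1/2$. Every estimator therefore has risk at least $c\theta^2$ at one of them. This is of order $\min\{1/n,\ \sigma^2/(1+N)\}$.

**Step 5: lower bound in (a).** Keep the same stayers, and keep $(D,X,Z)$ uniform for all units. Give leavers and untreated entrants uniform outcomes. Give treated entrants the outcome density
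$$1-\frac{\omega}{1-\omega}\,(p_1^\theta-p_1^0)\quad\text{on }[0,1],$$
where $p_1^\theta$ is the marginal $p_1$ at parameter $\theta$. Since $|p_1^\theta-p_1^0|\le\|f'\|_\infty|\theta|$, this density lies in $[1/2,3/2]$ for $|\theta|\le c\sigma$. It is continuously differentiable in $\theta$.

The measures $\mu_t$ no longer depend on $\theta$, so $h=0$. Assumption 3 holds with $1-\bar\omega=(1-\omega_0)/8$. Also $\mu_t\ge(1-\omega_0)nP_t/4$, so the bound on $\int qs^2d\nu_{01}$ from Step 4 still holds with a larger constant. By (A.6), the information is at most $CN/\sigma^2$. The same two-point argument gives the lower bound $c\sigma^2/(1+N)$. ∎

## Appendix B: More than two periods

Suppose that there are $T$ periods. Units form a Poisson process with finite mean measure $\nu$, and each has at most one record per period. Only the $T$ unordered files are observed. For a nonempty set $A$ of periods, define:

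- $\nu_A$, the mean measure of units observed exactly in $A$;
- $\mu_A$, the mean measure of the $A$-records of units observed at least in $A$;
- $M_A=\sum\mu_{A_1}\otimes\cdots\otimes\mu_{A_j}$, where the sum is over partitions $\{A_1,\dots,A_j\}$ of $A$.

Then $q_A=d\mu_A/dM_A$ is the probability that a tuple of records, one from each period in $A$, belongs to a single unit. Let $h_A$ be the score of $\mu_A$ induced by $s$.

**Theorem B.1.** *Suppose that $\nu_A\ge\kappa\mu_A$ for every $A$ and some $\kappa>0$. There are constants $c,C>0$, depending only on $(T,\kappa)$, such that for every $s\in L^2(\nu)$,*
$$c\sum_A\int q_Ah_A^2\,d\mu_A\le I(s)\le C\sum_A\int q_Ah_A^2\,d\mu_A .$$

The condition holds with $\kappa=\delta^{T-1}$ if each scheduled interview is missed independently with probability $\delta>0$.

*Proof.* Let $F_A$ be the restriction of $F_{|A|}$ to tuples with one record from each period in $A$. Since $\nabla_w=\prod_{r\in w}(1+\nabla_r)-1$, (A.2) gives
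$$\operatorname{Cov}(F,S_s)=\sum_A\int F_Ah_A\,d\mu_A.$$

For the upper bound, it suffices by (A.4) and the argument for (A.5) to show that $\|F_A\|_{M_A}\le C\sqrt{\operatorname{Var}F}$. We use induction on $|A|$. Fix a partition of $A$, and take units $w_i$ observed exactly in its blocks $A_i$. Then $\mathbb E[\nabla_{w_1}\cdots\nabla_{w_j}F]$ is the sum of $F_{A'}$ over the sets $A'\subseteq A$ that meet every block.

By (A.2), the norm of this sum under $\bigotimes_i\mu_{A_i}$ is at most $\kappa^{-j/2}\sqrt{\operatorname{Var}F}$. Each term with $A'\ne A$ has norm at most $\|F_{A'}\|_{M_{A'}}$, because the marginal of $\mu_{A_i}$ on $A_i\cap A'$ is at most $\mu_{A_i\cap A'}$. The induction hypothesis and the triangle inequality bound the remaining term $F_A$. Summing over partitions completes the induction.

For the lower bound, fix $A$ and a bounded function $g$. Sum $g$ over all tuples with one record from each file in $A$. This statistic has $F_A=g$, and its only other nonzero coefficients are bounded functions $F_{A'}$ with $A'\subsetneq A$. Subtract the corresponding sums, in decreasing order of $|A'|$. The result is a tame $F$ whose only nonzero coefficient is $F_A=g$.

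For this $F$, each expected difference in (A.2) is a sum over ordered partitions of $A$. Every summand has squared norm $\int g^2\,d\bigotimes_i\mu_{A_i}\le\int g^2dM_A$. Thus $\operatorname{Var}F\le C\int g^2dM_A$, while $\operatorname{Cov}(F,S_s)=\int g\,h_A\,d\mu_A$. Letting $g\to q_Ah_A$ in $L^2(M_A)$ gives $I(s)\ge c\int q_Ah_A^2\,d\mu_A$. Average over $A$. ∎
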